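\documentclass{amsart}
\usepackage{amsmath,amssymb,dsfont,enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\II}{\mathds{I}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title[A short proof of the extension theorem]{A short proof of the extension theorem for multivariate sub-quasi-copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc, and Omladi\v{c} showed that a multivariate sub-quasi-copula can be extended to a quasi-copula by filling in rectangles and their faces in a suitable order, and that all extensions arise in this way. We give a short, self-contained proof that needs no induction over the faces. It rests on one inequality, under which the classical McShane--Whitney formulas define an extension on the whole unit box at once. It also expresses all extensions by a single formula whose parameter is an arbitrary quasi-copula.
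\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A copula joins univariate distributions into a multivariate one \cite{Skla}. When the dependence is only partly known, one works with pointwise bounds of sets of copulas, and these belong to the wider class of quasi-copulas, introduced in \cite{AlNeSc} and surveyed in \cite{ArMeDe}. For both classes a basic task is to find all members that take prescribed values on a product of subsets of the unit interval.

For copulas this was done by de Amo et al.\ \cite{AmDiDuFe}. For bivariate quasi-copulas, Quesada Molina and Sempi \cite{QuSe} found one extension by bilinear interpolation, and Kokol Bukov\v{s}ek et al.\ \cite{KKOS} found all of them. Interpolation also works in higher dimensions (see \cite{BOVZ} for certain finite grids), but again it yields a single extension. The complete multivariate answer is due to Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc, and Omladi\v{c} \cite[Theorem~7]{KKMO}, and we know of no other proof of their whole theorem. They first solve a boundary value problem on a rectangle and treat segments separately. Then they run one induction on the dimension of the faces and another over the faces of a given dimension, checking at each step that the new patches fit together.

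Our proof replaces these steps by the inequality
\[
  F(\bx)-F(\by)\leqslant\sum_{i=1}^n (x_i-y_i)^+ .
\]
A telescoping sum shows that the values already chosen satisfy it. One formula then extends them to a quasi-copula. Every patch that we need is a restriction of this quasi-copula, so the new patches fit together automatically.

The formula is not new. It is due to McShane \cite{McSh} and Whitney \cite{Whit}; see Must\u{a}\c{t}a \cite{Must} for asymmetric distances and Beliakov \cite{Beli} for monotone Lipschitz interpolation. The work closest to our argument is that on improved Fr\'echet--Hoeffding bounds by Rodr\'iguez-Lallena and \'Ubeda-Flores \cite{RoUb}, Tankov \cite{Tank}, and Lux and Papapantoleon \cite[Theorem~3.1]{LuPa}. The last paper contains the telescoping argument on the unit box and, in essence, the bounds of our Proposition~\ref{pr:bounds}. It assumes, however, that the prescribed values come from a quasi-copula, which is what has to be proved here. Our contribution is to derive the inequality from the coordinatewise conditions of \cite{KKMO}, on the domains that occur in the patchwork, and to deduce the theorem from it. None of the cited results is used in the proofs.

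Section~\ref{sec:aux} proves that extensions exist and describes all of them by a formula. Section~\ref{sec:ext} proves the theorem in its face-by-face form.

\section{Some auxiliary results}\label{sec:aux}

Let $n\geqslant2$, $\II=[0,1]$, and $t^+=\max\{t,0\}$. A real function $F$ on a set $S\subseteq\II^n$ is \emph{increasing and $1$-Lipschitz in each argument} if
\begin{equation}\label{eq:line}
  0\leqslant F(\by)-F(\bx)\leqslant y_j-x_j
\end{equation}
whenever $\bx,\by\in S$ differ in just one coordinate $j$ and $x_j<y_j$. In this case we say that \eqref{eq:line} holds on $S$.

Let $\DD=\prod_{i=1}^n\delta_i$, where $\{0,1\}\subseteq\delta_i\subseteq\II$. A \emph{sub-quasi-copula} is a function $Q^*\colon\DD\to\II$ that satisfies \eqref{eq:line} on $\DD$, vanishes when some argument is $0$, and equals $x_i$ when all arguments other than $x_i$ are $1$. It is a \emph{quasi-copula} if $\DD=\II^n$.

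Put $\rho(\bx,\by)=\sum_{i=1}^n(x_i-y_i)^+$. Then
\begin{equation}\label{eq:tri}
  \rho(\bx,\by)\leqslant\rho(\bx,\bz)+\rho(\bz,\by),
\end{equation}
with equality if each $z_i$ lies between $x_i$ and $y_i$. Call $F$ \emph{admissible} on $S$ if
\begin{equation}\label{eq:adm}
  F(\bx)\leqslant F(\by)+\rho(\bx,\by)\qquad\text{for all }\bx,\by\in S.
\end{equation}
An admissible function is continuous, preserves the coordinatewise order, and satisfies \eqref{eq:line}. Inequality \eqref{eq:adm} also passes to pointwise infima and suprema, provided they are finite.

On suitable domains \eqref{eq:line} implies \eqref{eq:adm}. Call a family of product sets $P=\prod_iP_i\subseteq\II^n$ \emph{nested} if, for any two members $P,P'$ and each $i$, one of $P_i,P_i'$ contains the other. The direction of the inclusion may depend on $i$.

\begin{lemma}\label{le:path}
Let $S$ be a product set or, more generally, the union of a nested family. If $F$ satisfies \eqref{eq:line} on $S$, then it is admissible on $S$.
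\end{lemma}

\begin{proof}
Take $\bx\in P$ and $\by\in P'$. Change $\bx$ into $\by$ one coordinate at a time, beginning with those $i$ for which $P_i'\subseteq P_i$. During these first moves the point stays in $P$. After them it lies in $P'$, and it remains there. By \eqref{eq:line}, the move in coordinate $i$ lowers $F$ by at most $(x_i-y_i)^+$. Summing over $i$ gives \eqref{eq:adm}.
\end{proof}

\begin{proposition}[Global bounds]\label{pr:bounds}
Let $\{0,1\}^n\subseteq S\subseteq\II^n$, and let $F\colon S\to\mathbb{R}$ equal $1$ at $(1,\ldots,1)$ and $0$ at the other vertices of $\II^n$. Then $F$ extends to a quasi-copula if and only if it is admissible. In that case its least and greatest quasi-copula extensions are
\[
  \underline{F}(\bx)=\sup_{\by\in S}\{F(\by)-\rho(\by,\bx)\},\qquad
  \overline{F}(\bx)=\inf_{\by\in S}\{F(\by)+\rho(\bx,\by)\}.
\]
\end{proposition}

\begin{proof}
A quasi-copula $Q$ is admissible by Lemma~\ref{le:path}. If it extends $F$, it follows that $F$ is admissible and that $\underline{F}\leqslant Q\leqslant\overline{F}$.

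Conversely, let $F$ be admissible. Then $0\leqslant F\leqslant1$, so both bounds are finite. Let $Q$ be either of them. The expressions in braces are admissible functions of $\bx$ by \eqref{eq:tri}, hence so is $Q$. For $\bx\in S$ the extremum is attained at $\by=\bx$ by \eqref{eq:adm}, so $Q$ extends $F$. The function $t\mapsto Q(1,\ldots,1,t,1,\ldots,1)$, with $t$ in position $i$, is $1$-Lipschitz and rises from $0$ to $1$ on $\II$, so it equals $t$. Monotonicity now gives $0=Q(0,\ldots,0)\leqslant Q(\bx)\leqslant x_i$ for every $i$. Thus $Q$ is a quasi-copula.
\end{proof}

The last step recovers the boundary conditions from the vertices alone. For $n=2$ this is familiar from the theory of aggregation operators (cf.\ \cite{Kole}). Truncation between the two bounds, a standard device for Lipschitz functions, now gives every solution.

\begin{corollary}\label{co:all}
Every sub-quasi-copula $Q^*$ extends to a quasi-copula. Its quasi-copula extensions are exactly the functions
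\[
  \max\bigl\{\underline{Q^*},\,\min\{H,\overline{Q^*}\}\bigr\},
\]
where $H$ runs through all $n$-variate quasi-copulas.
\end{corollary}

\begin{proof}
By Lemma~\ref{le:path} and Proposition~\ref{pr:bounds}, $\underline{Q^*}$ and $\overline{Q^*}$ are the least and the greatest extension. Minima and maxima of quasi-copulas are admissible and keep the boundary values, so the displayed function is a quasi-copula. It equals $Q^*$ on $\DD$ because both bounds do. If $H$ is itself an extension, the formula returns $H$.
\end{proof}

Lemma~\ref{le:path} does not hold for arbitrary domains. This is why the order of the rectangles matters in the next section.

\begin{example}\label{ex:order}
Let $Q^*(x,y,z)=xyz$ on $\DD=\{0,1\}\times\{0,\frac13,\frac23,1\}^2$. The quasi-copulas $\min\{x,yz\}$ and $(x+yz-1)^+$ both extend $Q^*$. Let $F$ equal $Q^*$ on $\DD$, the first quasi-copula on $R=\II\times[0,\frac13]^2$, and the second on $R'=\II\times[\frac23,1]^2$. No line parallel to an axis meets both $R$ and $R'$, so \eqref{eq:line} holds on $\DD\cup R\cup R'$. Yet $F$ has no increasing extension, since
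\[
  F\bigl(\tfrac12,\tfrac13,\tfrac13\bigr)=\tfrac19>0=F\bigl(\tfrac12,\tfrac23,\tfrac23\bigr).
\]
\end{example}

\section{Extending a sub-quasi-copula by patches}\label{sec:ext}

Fix a sub-quasi-copula $Q^*$ on $\DD$. Its extensions exist and agree on the closure of $\DD$, so we may assume, as in \cite{KKMO}, that the sets $\delta_i$ are closed. A \emph{gap} of $\delta_i$ is a component of $\II\setminus\delta_i$. Let $\TT_i$ consist of the closures of the gaps and the nondegenerate components of $\delta_i$. These intervals have disjoint interiors, so we can number them $T_i^1,T_i^2,\ldots$, in any way we like. Their union is dense in $\II$, since an open subinterval either meets a gap or lies in a component of $\delta_i$. We write $\partial T$ for the pair of endpoints of an interval $T$.

The \emph{rectangles} are the sets $R_\bs=\prod_iT_i^{s_i}$, and their union is dense in $\II^n$. The order in which they are filled is left unspecified in \cite{KKMO}. We list them by increasing $s_1+\cdots+s_n$, breaking ties arbitrarily. The \emph{$k$-skeleton} of a rectangle is the union of its faces of dimension at most $k$.

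Let $S$ be a union of faces of rectangles. A \emph{patchwork} on $S$ is a function $F\colon S\to\mathbb{R}$ that agrees with $Q^*$ on $S\cap\DD$ and satisfies the two conditions of \cite[Section~3]{KKMO}. In our notation they read as follows.
\begin{enumerate}[(A)]
  \item For every rectangle $R$, \eqref{eq:line} holds on $S\cap R$, that is, along its faces and between opposite faces.
  \item Let two rectangles $R,R'$ differ only in their $j$-th sides $[a,b]$ and $[a',b']$, where $b\leqslant a'$. If $\bx\in S\cap R$ and $\by\in S\cap R'$ have $x_j=b$ and $y_j=a'$ and agree in the other coordinates, then $0\leqslant F(\by)-F(\bx)\leqslant a'-b$.
\end{enumerate}

A \emph{stage} is the union of a nested family in which every $i$-th factor is a union of sets of the form $T$ or $\partial T$ with $T\in\TT_i$. The construction may be carried out on one rectangle, on all rectangles in parallel, or on one rectangle after another. In each case the domains are stages:
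\begin{enumerate}[(S1)]
  \item \emph{The $k$-skeleton of $R_\bs$.} Take the products with $k$ factors $T_i^{s_i}$ and $n-k$ factors $\partial T_i^{s_i}$.
  \item \emph{The union of the $k$-skeletons of all rectangles.} Do the same with $\bigcup_mT_i^m$ and $\bigcup_m\partial T_i^m$.
  \item \emph{The union of the rectangles preceding $R_\bs$, with or without the $k$-skeleton of $R_\bs$.} Put $U_i^m=\bigcup_{l\leqslant m}T_i^l$ and $V_i^m=U_i^{m-1}\cup\partial T_i^m$, so that $U_i^{m-1}\subseteq V_i^m\subseteq U_i^m$. For each $R_{\mathbf{r}}$ preceding $R_\bs$ take $\prod_iU_i^{r_i}$, which consists of $R_{\mathbf{r}}$ and some earlier rectangles. To include the skeleton, add the products with $k$ factors $U_i^{s_i}$ and $n-k$ factors $V_i^{s_i}$. They cover the skeleton, and each of their other points has some coordinate in $U_i^{s_i-1}$ and so lies in a rectangle preceding $R_\bs$.
\end{enumerate}

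\begin{lemma}\label{le:stage}
Every patchwork $F$ on a stage $S$ is the restriction of a quasi-copula that extends $Q^*$.
\end{lemma}

\begin{proof}
First, \eqref{eq:line} holds on $S$. Indeed, let $\bx,\by\in S$ differ only in that $x_j<y_j$. By the definition of a stage, $x_j$ lies in some $[a,b]\in\TT_j$ such that $\bx$ stays in $S$ when $x_j$ is replaced by either endpoint. Choose $[a',b']$ likewise for $\by$. If the two intervals coincide, apply (A). Otherwise $x_j\leqslant b\leqslant a'\leqslant y_j$, and we add the inequalities given by (A), (B), and (A) for these three steps.

Now set $F=Q^*$ on $\DD$. By Lemma~\ref{le:path}, $F$ is admissible on $S$ and on $\DD$. Given $\bx\in S$ and $\by\in\DD$, let $z_i$ be the first point of $\delta_i$ on the way from $x_i$ to $y_i$. Either $z_i=x_i$, or $z_i$ is an endpoint of the gap containing $x_i$. Hence every $i$-th factor that contains $x_i$ also contains $z_i$, and so $\bz\in S\cap\DD$. By the equality case of \eqref{eq:tri},
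\[
  F(\bx)\leqslant F(\bz)+\rho(\bx,\bz)\leqslant F(\by)+\rho(\bz,\by)+\rho(\bx,\bz)=F(\by)+\rho(\bx,\by).
\]
The same holds with $\bx$ and $\by$ interchanged. Thus $F$ is admissible on $S\cup\DD$, and Proposition~\ref{pr:bounds} applies.
\end{proof}

\begin{theorem}[{\cite[Theorem~7]{KKMO}}]\label{th:main}
Let $Q^*$ be a sub-quasi-copula, $R_\bs$ a rectangle, and $0\leqslant k<n$. Let $F$ be a patchwork on the $k$-skeleton of $R_\bs$, or on any stage containing this skeleton, such as those in \textup{(S2)} and \textup{(S3)}.
\begin{enumerate}[(a)]
  \item The function $F$ extends, with \textup{(A)} and \textup{(B)} preserved, to any face of dimension $k+1$, and indeed to all such faces at once.
  \item It extends in the same sense to all of $R_\bs$. The rectangles can be filled in the listed order, one skeleton at a time, whatever choices subject to \textup{(A)}, \textup{(B)}, and agreement with $Q^*$ are made along the way. The resulting function, like any patchwork on the union of all rectangles, extends by continuity to a quasi-copula that extends $Q^*$.
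  \item This procedure produces every quasi-copula that extends $Q^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
If a quasi-copula extends $Q^*$, then its restriction to any union of faces is a patchwork. So, by Lemma~\ref{le:stage}, a patchwork on a stage extends to a patchwork on any larger union of faces. This proves \emph{(a)} and the first claim of \emph{(b)}. It also proves the second claim, since before each step the domain is a stage of type (S3).

Each instance of (A) or (B) involves at most two rectangles, so the procedure yields a patchwork on the union of all rectangles. This union is the stage (S2) with $k=n$. By Lemma~\ref{le:stage}, any patchwork on it is the restriction of a quasi-copula extending $Q^*$, and by density that quasi-copula is its unique continuous extension. This completes \emph{(b)}.

For \emph{(c)}, given an extension $Q$, choose the restriction of $Q$ at every step.
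\end{proof}

Example~\ref{ex:order} shows that for $n=3$ one cannot allow both an arbitrary order and arbitrary choices subject only to (A) and (B). Proposition~\ref{pr:bounds} tells us exactly what is needed for other orders. Faces and rectangles may be filled in any order, provided the chosen values together with $Q^*$ remain admissible. Such a choice is always available, and any other choice makes completion to a quasi-copula impossible.

\end{document}
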